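# Feature selection is optimal for wide tabular data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the best accuracy that can be learned from a table with $n$ rows and $d\gg n$ attributes by any method that ignores the order of the columns. The attributes may be independent and identically distributed or, more generally, close to exchangeable. The target is arbitrary: it may be noisy and depend on every attribute. For $n=d^{o(1)}$, the optimal learning curve is that of the ideal classifier on a selected set $S$ of attributes, supplemented by an order-free summary of the others. The set $S$ maximizes $nJ(S)-|S|\log d$, where $J(S)$ is the information it carries. For all $n=o(d)$ and exchangeable attributes, $(1+o(1))n/\log(d/n)$ selected attributes suffice to match every such method, and the constant is sharp. Finally, for independent fair Boolean attributes of which $o(d)$ are relevant, feature selection followed by the empirical ideal DNF-classifier matches even methods tailored to the true distribution. This holds up to $n\approx\log d\,\log\log d$ rows, and just above that threshold no method has this property.

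## 1 Introduction

A recurring observation in interpretable machine learning is that classifiers based on very few attributes are hard to beat on tabular data. Holte [11] reported this for single attributes. Jaakkola, Janhunen, Kuusisto, Rankooh and Vilander [12] built a method on it. They split numerical attributes at the median, select a handful of the resulting Boolean features, and output the best formula over them, called the *empirical ideal classifier*. On their widest dataset, which has 63 rows and 5997 Boolean features, formulas with about two features are competitive with random forests and XGBoost.

The theorem of [12] says when the empirical ideal classifier is the best one *for a given set of features*. It does not compare the method with learners that are free to use all the features. The usual way to make that comparison is to assume that the target depends on few of them. The "bet on sparsity" principle [10, Section 16.2.2] suggests that the assumption is unnecessary, because no method would do well without it.

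This article proves an exact form of that principle for wide tables. The result holds for each individual distribution in a broad class, including those where the true rule involves all attributes. The part of the rule that can be learned from $n$ rows is carried by a small set of attributes, and we identify the set.

### 1.1 Overview of the results and contributions

Call a learner *symmetric* if reordering the columns of the table only reorders the inputs of the resulting classifier. Random forests, boosting and the method of [12] are symmetric when ties between columns are broken at random. We put no limit on computation. We also allow a learner to be designed for the true distribution, so that all it lacks is the knowledge of which column is which.

The results are as follows.

1. **The optimal learning curve** (Theorem 3.1). For $n=d^{o(1)}$, the least error of a symmetric learner is the error of the ideal classifier supported on a set $S$ maximizing
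$$nJ(S)-|S|\log d.$$
This is exact up to an additive $o(1)$ and an arbitrarily small relative change in $n$. The formula fails for $n=d^\alpha$ for every $\alpha\in(0,1)$.

2. **The number of features** (Theorem 3.3). For all $n=o(d)$, no symmetric learner beats the best classifier supported on $(J+o(1))n/\log(d/n)$ attributes. Here $J$ is the information in a whole row. For exchangeable attributes $J\le1$, and $J$ decreases as the target gets noisier.

3. **Optimality of the ideal classifier method** (Theorem 4.1). Suppose the attributes are independent fair bits and $o(d)$ of them are relevant. With exhaustive feature selection, the method of [12] attains the optimal curve without knowing the distribution, up to $n\approx\log d\log\log d$. This is the exact threshold for the existence of such a method.

The main difficulty is that the target has no given structure. We handle it with an approximate support theorem for arbitrary representations of the symmetric group (Theorem 6.1). The longer proofs are in the Appendix.

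### 1.2 Further related work

Sharp sample thresholds are known for recovering the support of a given sparse model [2, 21]. Step-shaped optimal error curves have been obtained for sparse linear regression [20], sparse generalized linear models [15] and, by the cavity method, wide networks [17]. The closest analogue of Theorem 3.1 is the variational formula of Lee, Pernice, Rajaraman and Zadik [14] for planted subgraphs. As in that literature, we classify competing hypotheses by their overlap with the truth. Those works start from a specified model or planted object. Here there is initially nothing with which to measure overlap, and sparsity is a conclusion.

Penalties proportional to $|S|\log d$ are classical in regression [8]. A different account of why noise favours simple models is given in [22]. Lower bounds derived from a learner's symmetries appear in [16, 1]. Competing with an oracle that knows the distribution up to relabelling is a benchmark from distribution estimation [19].

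Subgroups of small index in the symmetric group contain the alternating group on all but a few points [7, Section 5.2]. The corresponding Boolean functions are studied in [4, 5], and Theorem 6.1 is an approximate version of this fact. The spectral estimates of Keevash and Lifshitz [13] are closely related and appear to offer another route to it. Our proof does not use hypercontractivity. It combines density increment as in [3], quasirandomness [9] and comparison of generating sets [6].

## 2 Preliminaries

Logarithms are binary, and $[d]=\{1,\dots,d\}$. A **row** is a pair $z=(x,y)\in\Omega^d\times\{0,1\}$, where the value space $\Omega$ may be Boolean, categorical or numerical. A **table** consists of independent rows from a distribution $\mu$. The **true error** of a classifier $\varphi:\Omega^d\to\{0,1\}$ is $\mathrm{err}_\mu(\varphi)=\Pr[\varphi(X)\ne Y]$.

The **ideal classifier** $\varphi_S$ on $S\subseteq[d]$ predicts the more probable value of $Y$ given $X_S$. For Boolean attributes, the **empirical ideal classifier** on $S$ is the DNF-formula accepting those observed values of $x_S$ for which at least half of the matching rows have $y=1$.

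A permutation $\pi\in\mathrm{Sym}(d)$ acts on a row by moving attribute $i$ to position $\pi(i)$. It acts on functions by $(\pi f)(z)=f(\pi^{-1}z)$. A **learner** $A$ is a randomized map from tables to classifiers. It is **symmetric** if $A(\pi M)$ and $\pi A(M)$ have the same distribution for every table $M$ and every $\pi$.

Let $\mathrm{opt}_n(\mu)$ be the infimum of the expected true errors of symmetric learners given $n$ rows from $\mu$. Any learner becomes symmetric if it first shuffles the columns. Hence $\mathrm{opt}_n(\mu)$ is also the least expected error of an arbitrary learner when the distribution is $\pi\mu$ for an unknown, uniformly random $\pi$.

Some assumption on the attributes is needed. If attribute $i$ always lies in $[i,i+1)$, then one row reveals the order of the columns. We call $\mu$ **$B$-regular** if it has a density $p$ with $\|p\|\le B$ with respect to a permutation-invariant probability measure $\nu$ on rows. Norms and inner products are those of $L^2(\nu)$. There are three basic examples.

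- The attributes are exchangeable, for instance i.i.d., and the target is arbitrary. In this case we always let $\nu$ be the law of $X$ together with an independent fair label. Then $p(x,y)=2\Pr[y\mid x]\le2$.
- The two classes are equally likely, with laws $N(\pm\theta,\mathrm{Id})$ and $\|\theta\|_2$ bounded. The vector $\theta$ need not be sparse.
- A bounded number of Boolean attributes have an arbitrary joint law with the target, and the rest are independent fair bits.

Let $\Gamma_S$ be the group of even permutations fixing $S$ pointwise. Its index in $\mathrm{Sym}(d)$ is at most $2d^{|S|}$. A function is **supported on $S$** if it is $\Gamma_S$-invariant. For Boolean attributes and $|S|\le d-3$, a classifier supported on $S$ is just a function of $x_S$ and the number of true attributes.

Let $P_S$ be the orthogonal projection that averages over $\Gamma_S$, and put $p_S=P_Sp$. We define
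$$J(S)=\mathbb E_\mu\log p_S,\qquad \mathrm{err}(S)=\min\{\mathrm{err}_\mu(\varphi):\varphi\text{ is supported on }S\}.$$
The **information** $J(S)$ is the relative entropy of $p_S\nu$ from $\nu$. It is monotone in $S$ and lies in $[0,2\log B]$. For exchangeable attributes, it is one minus the conditional entropy of $Y$ given the $\Gamma_S$-orbit of $X$.

Write $h_\varphi(x,y)=\mathbf 1[\varphi(x)\ne y]$, so that $\mathrm{err}_\mu(\varphi)=\langle h_\varphi,p\rangle$. A classifier supported on $S$ has the same error under $p$ and $p_S$, and the best classifier for $p_S$ can be chosen to be supported on $S$. Therefore
$$\mathrm{err}(S)=\min_{\text{all }\varphi}\ \langle h_\varphi,p_S\rangle.\tag{1}$$

In asymptotic statements $d\to\infty$ and $B$ is fixed, while $\mu$, $\nu$ and $n$ may depend on $d$. The next lemma gives a common situation where the attributes outside $S$ can be discarded altogether.

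**Lemma 2.1.** *Suppose the attributes are i.i.d. and $\Pr[y\mid x]$ depends only on a set $U$ of $o(d)$ attributes. Then, uniformly in $|S|\le d/2$,*
$$\mathrm{err}(S)=\mathrm{err}_\mu(\varphi_S)+o(1),\qquad J(S)=1-H(Y\mid X_S)+o(1).$$

*Proof.* Let $p^0_S(x,y)=2\Pr[y\mid x_S]$ and $u=p-p_S^0$. Choose $\sigma_1,\dots,\sigma_L\in\Gamma_S$, with $L\to\infty$, that move $U\setminus S$ to pairwise disjoint sets. Under $\nu$, given $(x_S,y)$, the functions $\sigma_iu$ are independent with mean zero. So they are orthogonal, and
$$\|p_S-p^0_S\|=\Big\|P_S\frac1L\sum_i\sigma_iu\Big\|\le 2/\sqrt L.$$
The claims follow from (1) and the uniform continuity of $a\log a$ on $[0,2]$. ∎

## 3 Feature selection and learning curves

Define the **score** of $S$ at sample size $m$, and the best score, by
$$\mathrm{sc}_m(S)=mJ(S)-|S|\log d,\qquad \Phi(m)=\max_S\mathrm{sc}_m(S).$$
We call $S=S(d)$ **$m$-optimal** if $\mathrm{sc}_m(S)\ge\Phi(m)-o(m)$. Since $\Phi(m)\ge0$, such a set satisfies $|S|\log d\le mJ(S)+o(m)$.

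**Theorem 3.1.** *Fix $B$ and $\gamma\in(0,1)$. Let $\mu$ be $B$-regular, $n\to\infty$ and $\log n=o(\log d)$. If $S^-$ is $(1-\gamma)n$-optimal and $S^+$ is $(1+\gamma)n$-optimal, then*
$$\mathrm{err}(S^+)-o(1)\ \le\ \mathrm{opt}_n(\mu)\ \le\ \mathrm{err}(S^-)+o(1).$$
*The upper bound is attained by a learner that always outputs a permuted copy of the best classifier supported on $S^-$.*

Both inequalities come from one estimate. Draw $\pi$ uniformly from $\Gamma_S$, and then draw $m$ rows from $\pi\mu$. Let $K_S(m)$ be the relative entropy of the law of the resulting table from $\nu^m$. The following lemma is proved in Appendix 6.3.

**Lemma 3.2.** *Let $\mu$ be $B$-regular, $m\to\infty$, $\log m=o(\log d)$ and $|S|\log d=O(m)$. Then*
$$K_S(m)\le\Phi(m)+|S|\log d+o(m).$$

*Proof of Theorem 3.1.* Write $Z^i=(Z_1,\dots,Z_i)$. In the experiment defining $K_S$, each row has density $p_S$. The chain rule gives
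$$K_S(m)=mJ(S)+\sum_{i<m}I(Z_{i+1};Z^i).\tag{2}$$

*Lower bound.* Take $S=S^+$ and $m=\lceil(1+\gamma)n\rceil$. By Lemma 3.2 and the optimality of $S$, the sum in (2) is $o(n)$. Its terms are nondecreasing because the rows are exchangeable. Thus $I(Z_{n+1};Z^n)=o(1)$.

The expected error of a symmetric learner is the probability that, trained on $Z^n$, it misclassifies $Z_{n+1}$ in this experiment. By Pinsker's inequality, this probability changes by $o(1)$ if $Z_{n+1}$ is replaced by an independent row with density $p_S$. After the replacement it is at least $\mathrm{err}(S)$, by (1).

*Upper bound.* Take $S=S^-$ and $m=\lfloor(1-\gamma)n\rfloor$. Now draw $\pi$ uniformly from $\mathrm{Sym}(d)$, draw rows from $\pi\mu$, and let $U$ be the coset $\pi\Gamma_S$.

Given $U$, the table $Z^m$ has relative entropy $K_S(m)$ from $\nu^m$. Unconditionally, its relative entropy is at most $K_\emptyset(m)$, by convexity. The difference of these two relative entropies is $I(U;Z^m)$. By (2) and Lemma 3.2,
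$$I(U;Z^m)\ge K_S(m)-K_\emptyset(m)\ge mJ(S)-\Phi(m)-o(n)\ge|S|\log d-o(n).$$
Since $H(U)\le|S|\log d+1$, we get $H(U\mid Z^m)=o(n)$. By the chain rule, some $i\in[m,n]$ satisfies $I(U;Z_{i+1}\mid Z^i)=o(1)$.

Let $\varphi$ be supported on $S$ with error $\mathrm{err}(S)$. The classifier $U\varphi=\pi\varphi$ is well defined and misclassifies $Z_{i+1}$ with probability $\mathrm{err}(S)$. Our learner samples $U'$ from the conditional law of $U$ given $Z^i$ and outputs $U'\varphi$. By Pinsker's inequality, the laws of $(U',Z_{i+1})$ and $(U,Z_{i+1})$ are $o(1)$ apart in total variation. So its expected error is $\mathrm{err}(S)+o(1)$. Shuffling the columns first makes it symmetric. ∎

As an illustration, let the attributes be independent fair bits and let the target be $\neg x_1\vee(\neg x_2\wedge\neg x_3)$, a formula shape reported in [12]. The best sets of sizes $0,1,2,3$ leave conditional entropies of about $0.954$, $0.406$, $0.25$ and $0$. The optimal error therefore tends to $3/8$ below about $1.82\log d$ rows, to $1/8$ from there up to about $4.93\log d$ rows, and to $0$ afterwards. A set of size two is never optimal. Theorem 3.1 says that the same calculation is valid however many attributes the target involves.

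### 3.1 Bounds on the number of features

The conclusion that few attributes suffice extends to tables with almost as many rows as columns. The proof is in Appendix 6.4.

**Theorem 3.3.** *For all $B$ and $\varepsilon\in(0,1)$ there is $c>0$ with the following property. Let $\mu$ be $B$-regular, $1\le n\le cd$, $J=J([d])$ and*
$$k=\left\lfloor\frac{(J+\varepsilon)\,n}{\log(d/n)}\right\rfloor.$$
*Then, with probability at least $1-4\cdot2^{-cn}$, the output $\varphi$ of any symmetric learner given $n$ rows satisfies*
$$\mathrm{err}_\mu(\varphi)\ge\min_{|S|\le k}\mathrm{err}(S)-\varepsilon.$$

The constant cannot be lowered. Take independent fair attributes, $n\to\infty$ and $n=o(d)$. Let the target be the parity of $k'=\lfloor(1-\varepsilon)n/\log(d/n)\rfloor\ge1$ attributes, so $J=1$. A wrong parity fits the table with probability $2^{-n}$, and $\log\binom d{k'}\le(1-\varepsilon+o(1))n$. Choosing a random consistent parity of size $k'$ thus gives $\mathrm{opt}_n(\mu)=o(1)$. Yet $\mathrm{err}(S)=1/2-o(1)$ whenever $|S|<k'$, by Lemma 2.1.

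The same example shows that the range of Theorem 3.1 is the right one. For $n=\lfloor d^\alpha\rfloor$ and small $\varepsilon,\gamma$, we have $k'>(1+2\gamma)n/\log d$. Every $(1+\gamma)n$-optimal set then has fewer than $k'$ elements, and the lower bound fails.

## 4 Optimality of the ideal classifier method

The learner in Theorem 3.1 knows $\mu$ up to the order of the columns. We now show when this knowledge can be dispensed with. Consider the following version of the method of [12], with a parameter $\gamma$.

1. Use $N=\lceil(1-\gamma)n\rceil$ rows for training and the others for validation.
2. For each $\ell=0,\dots,\lfloor n/\log d\rfloor$, select a set $T_\ell$ of $\ell$ attributes minimizing the empirical conditional entropy of the target on the training rows.
3. Compute the empirical ideal classifier on each $T_\ell$ from the training rows.
4. Output the formula with the least validation error.

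The main difference from [12] is that step 2 searches through all sets of size $\ell$ instead of ranking attributes one at a time.

Call $\mu$ **plain** if the attributes are independent fair bits and $\Pr[y\mid x]$ depends on $o(d)$ of them. Independent continuous attributes become fair bits when split at their population medians. The number of relevant attributes may be far larger than $n$.

**Theorem 4.1.** *Fix $\gamma\in(0,1/5)$.*

*(a) Let $n\to\infty$ and $n\le(1-\gamma)\log d\log\log d$. On every plain $\mu$, the method above has expected error at most*
$$\mathrm{opt}_{\lfloor(1-3\gamma)n\rfloor}(\mu)+o(1).$$

*(b) Let $n=\lceil(1+\gamma)\log d\log\log d\rceil$. For every learner and every constant $C$, there is a plain $\mu$ with $\mathrm{opt}_n(\mu)=o(1)$ on which that learner, given $Cn$ rows, has expected error at least $1/2-o(1)$.*

The proof is in Appendix 6.5. In the range of (a), insisting on a DNF-formula with at most $n/\log d$ features costs only an arbitrarily small fraction of the data. This holds against every symmetric black box and for every plain distribution.

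## 5 Conclusions

For regular distributions and $n=d^{o(1)}$, the best learning curve is given by a feature selection criterion. For all $n=o(d)$, we have found how many attributes a learner can usefully single out. We have also located the threshold up to which the ideal classifier method is optimal on every plain distribution.

The results are asymptotic and concern wide tables, and only one of the twelve datasets in [12] is wide. They do not cover attributes whose dependencies reveal their identities. The selection in Theorem 4.1 takes time $d^{O(\log\log d)}$. Finding the optimal curve for $n=d^\alpha$, and its counterpart for polynomial-time learners, are natural next problems.

## 6 Appendix

### 6.1 Approximate supports

In Appendices 6.1 and 6.2, $\mathrm{Sym}(d)$ acts orthogonally on an arbitrary real Hilbert space. For $t\ge1$ and uniform $\pi\in\mathrm{Sym}(d)$, define
$$\|u\|_{(t)}=\sup_{\|h\|\le1}\big(\mathbb E_\pi|\langle h,\pi u\rangle|^t\big)^{1/t}.$$
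This is a permutation-invariant norm, so $\|P_Ru\|_{(t)}\le\|u\|_{(t)}\le\|u\|$.

**Theorem 6.1.** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that the following holds. If $\|f\|\le1$ and $t\ge1$, there is $R_0\subseteq[d]$ with $|R_0|\le C_\varepsilon t$ and $\|f-P_Rf\|_{(t)}\le\varepsilon$ for all $R\supseteq R_0$.*

We use three standard facts; see [18] for the last two. Let $V_\lambda$ be the irreducible representation of $\mathrm{Sym}(d')$ with Young diagram $\lambda$, and let $\lambda'$ be the transposed diagram. The content of a box is its column number minus its row number.

- **(F1)** For $b\ge6$, nontrivial complex irreducible representations of $\mathrm{Alt}(b)$ have dimension at least $b-1$.
- **(F2)** If $\lambda_1=d'-j$, then $V_\lambda$ occurs in the permutation representation on ordered $j$-tuples of distinct points. The restrictions of $V_\lambda$ and $V_{\lambda'}$ to $\mathrm{Alt}(d')$ are isomorphic.
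- **(F3)** The operator $\sum_\tau(1-\tau)$, summed over all 3-cycles, acts on $V_\lambda$ as the scalar
$$\Lambda_\lambda=\sum_{i=0}^{d'-1}i^2-\sum_{\square\in\lambda}\mathrm{content}(\square)^2.$$
Indeed, the squares of the Jucys–Murphy elements sum to $\binom{d'}2+\sum_\tau\tau$.

A **$b$-packing** is a sequence of $g=\lfloor d/b\rfloor$ disjoint $b$-element blocks $D_1,\dots,D_g\subseteq[d]$. Let $E_i$ average over $\mathrm{Alt}(D_i)$. For $F\subseteq[g]$ let $Q_F=\prod_{i\notin F}E_i$. We first prove the analogue of the theorem for one packing.

**Lemma 6.2.** *Let $\theta\in(0,1/2)$, $b=\lceil2/\theta^2\rceil+1$ and $s=\lceil t\log(1/\theta)\rceil+1$. For every $b$-packing and every $v$ with $\|v\|\le1$, there is $F$ with $|F|\le s/\theta^2$ and $\|v-Q_Fv\|_{(t)}\le3\theta$.*

*Proof.* The commuting projections $E_i$ give an orthogonal decomposition $v=\sum_{A\subseteq[g]}v_A$, where $v_A=\prod_{i\in A}(1-E_i)Q_Av$. We have $Q_Fv=\sum_{A\subseteq F}v_A$.

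Start with $F=\emptyset$. While some $F'$ with $|F'|\le s$ satisfies $\|Q_{F'}(v-Q_Fv)\|>\theta$, add $F'$ to $F$. Each step raises $\|Q_Fv\|^2$ by more than $\theta^2$. We end with $|F|\le s/\theta^2$, and $u=v-Q_Fv$ satisfies $\|Q_{F'}u\|\le\theta$ whenever $|F'|\le s$.

Let $G=\prod_i\mathrm{Alt}(D_i)$ and $\|h\|\le1$. Suppose that $W=\{\kappa\in G:\langle h,\kappa u\rangle>2\theta\}$ has density at least $2^{-s}$. Choose a set $F'$, and values for the $\kappa_i$ with $i\in F'$, to maximize $2^{-|F'|}$ times the conditional density of $W$. Then $|F'|\le s$. Let $\kappa$ be uniform among the elements of $W$ with these values. By maximality, for every $A'$ disjoint from $F'$, the law of $(\kappa_i)_{i\in A'}$ has density at most $2^{|A'|}$ with respect to the uniform law. The mean square of this density is then also at most $2^{|A'|}$.

Let $A\not\subseteq F'$ and $A'=A\setminus F'$. After complexification, $u_A$ lies in a sum of irreducible representations $\rho$ of $\prod_{i\in A'}\mathrm{Alt}(D_i)$ that are nontrivial on every factor. By (F1), $\dim\rho\ge(b-1)^{|A'|}$. Plancherel's formula gives
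$$\big\|\mathbb E\,\rho\big((\kappa_i)_{i\in A'}\big)\big\|_{\mathrm{op}}^2\le\frac{2^{|A'|}}{\dim\rho}\le\theta^2.$$
The other factors of $\kappa$ are constant or fix $u_A$, so $\|\mathbb E\,\kappa u_A\|\le\theta\|u_A\|$. Since $G$ preserves the decomposition,
$$\|\mathbb E\,\kappa u\|^2\le\|Q_{F'}u\|^2+\theta^2\|u\|^2\le2\theta^2.$$
This contradicts $\langle h,\mathbb E\,\kappa u\rangle>2\theta$.

Applying this to $\pm h$, a uniform $\kappa\in G$ satisfies $|\langle h,\kappa u\rangle|>2\theta$ with probability at most $2^{1-s}\le\theta^t$. Hence $\mathbb E|\langle h,\kappa u\rangle|^t\le(3\theta)^t$. Replace $h$ by $\pi^{-1}h$ and average over $\pi$. ∎

Next we pass from invariance under packings to invariance under one large alternating group. It is essential that the constant below does not depend on $b$.

**Lemma 6.3.** *Let $r\ge b\ge3$. Suppose that every $b$-packing has a set $F$ with $b|F|\le r$ and $\|v-Q_Fv\|\le\delta$. Then there is $R$ with $|R|\le320r$ and $\|v-P_Rv\|\le C\delta$, where $C$ is an absolute constant.*

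*Proof.* If $d\le320r$, take $R=[d]$. Otherwise $d>960$ and $gb\ge d/2$. Fix one set $F$ for each packing.

*Choosing $R$.* Draw a uniform packing, a uniform $i\in[g]$ and a uniform 3-cycle $\tau$ in $D_i$. Then $\tau$ is uniform among all 3-cycles. Put $\beta(\tau)=\Pr[i\in F\mid\tau]$. Call $\tau$ *bad* if $\beta(\tau)>1/2$, and *good* otherwise. Since $\mathbb E\beta\le2r/d$, at most a fraction $4r/d$ of the 3-cycles are bad.

Let $R$ consist of the points for which more than $1/40$ of the 3-cycles through the point are bad. By Markov's inequality, $|R|\le160r<d/2$. Put $d'=d-|R|$.

*Replacing bad cycles.* For a vector $u$ let $\Delta(\sigma)=\|u-\sigma u\|$. This function is subadditive and invariant under inversion. Draw nine distinct points $a_i,x_i,y_i$ ($i=1,2,3$) uniformly from $R^c$, and put
$$\tau=(a_1\,a_2\,a_3),\qquad\tau_0=(x_1\,x_2\,x_3),\qquad\tau_i=(x_i\,a_i\,y_i).$$
Conjugating $\tau_0$ by $\tau_1\tau_2\tau_3$ gives $\tau$. By Cauchy–Schwarz, $\Delta(\tau)^2\le13\sum_{i=0}^3\Delta(\tau_i)^2$.

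Condition on $a_1,a_2,a_3$, and in the case of $\tau_0$ also on $x_1$. Each $\tau_i$ is then uniform among at least a fifth of all the 3-cycles through some point of $R^c$. So it is bad with probability at most $1/8$. Given $\tau$, all four are therefore good with probability at least $1/2$. Unconditionally, each is a uniform 3-cycle in $R^c$. It follows that
$$\sum_{\tau\text{ in }R^c}\Delta(\tau)^2\le104\sum_{\text{good }\tau\text{ in }R^c}\Delta(\tau)^2.$$

For a packing, let $\mathcal C$ be the set of 3-cycles lying in some $D_i\setminus R$ with $i\notin F$. Write $c_a=a(a-1)(a-2)/3$ for the number of 3-cycles on $a$ points. For $\tau$ in $R^c$ we have $1-\beta(\tau)=\frac{c_d}{gc_b}\Pr[\tau\in\mathcal C]$. Thus
$$\sum_{\tau\text{ in }R^c}\Delta(\tau)^2\le\frac{208\,c_d}{gc_b}\ \mathbb E\sum_{\tau\in\mathcal C}\Delta(\tau)^2.\tag{3}$$

*Estimating both sides.* Let $u$ be the $\lambda$-isotypic component of $v$ under $\mathrm{Sym}(R^c)$, and let $j=d'-\max(\lambda_1,\lambda_1')$. The components with $j=0$ sum to $P_Rv$, so assume $j\ge1$.

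The left side of (3) equals $2\Lambda_\lambda\|u\|^2$. To bound $\Lambda_\lambda$ we may assume $\lambda_1=d'-j$. The $j$ boxes outside the first row have contents of absolute value at most $a=\min(j,d'-j-1)$. This number is at most $(d'-1)/2$ and at most $d'-j$, so $a\le(d'-1)/4+(d'-j)/2$. The numbers $d'-j,\dots,d'-1$ have mean $\bar a=(d'-1)/2+(d'-j)/2$. By (F3),
$$\Lambda_\lambda\ge j(\bar a^2-a^2)\ge j(d'-1)^2/8.$$

For the right side, let $Q$ average over the group generated by $\mathcal C$. A $j$-tuple is moved by at most $3jc_b/b$ members of $\mathcal C$. Hence every function $w$ on $j$-tuples satisfies
$$\sum_{\tau\in\mathcal C}\|w-\tau w\|^2\le\frac{12jc_b}{b}\|w\|^2.$$
By (F2) the same inequality holds in the $\lambda$-isotypic space. Apply it to $w=u-Qu$, for which $w-\tau w=u-\tau u$. Then (3) gives
$$\frac{j(d'-1)^2}4\|u\|^2\le\frac{208\cdot12\,j\,c_d}{gb}\ \mathbb E\|u-Qu\|^2.$$
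Since $d'>d/2$ and $gb\ge d/2$, this yields $\|u\|^2\le C^2\,\mathbb E\|u-Qu\|^2$ with $C$ absolute.

The projection $Q$ preserves the isotypic spaces. Summing over $\lambda$ gives $\|v-P_Rv\|^2\le C^2\,\mathbb E\|v-Qv\|^2$. Finally $\|v-Qv\|\le\|v-Q_Fv\|\le\delta$, because $Q$ averages over a smaller group than $Q_F$. ∎

*Proof of Theorem 6.1.* Assume $\varepsilon<1/2$. Let $v$ minimize
$$\|v\|^2+\|f-v\|_{(t)}/\varepsilon$$
over the finite-dimensional span of the orbit of $f$. Comparison with $f$ gives $\|v\|\le1$ and $\|f-v\|_{(t)}\le\varepsilon$.

For each packing, apply Lemma 6.2 to $v$ with $\theta=\varepsilon^3$. Comparison with $Q_Fv$ gives
$$\|v-Q_Fv\|^2=\|v\|^2-\|Q_Fv\|^2\le3\theta/\varepsilon=3\varepsilon^2.$$
Lemma 6.3 now provides $R_0$ of size $O_\varepsilon(t)$ with $\|v-P_{R_0}v\|\le2C\varepsilon$. For every $R\supseteq R_0$,
$$\|f-P_Rf\|_{(t)}\le2\|f-v\|_{(t)}+\|v-P_Rv\|\le(2+2C)\varepsilon.$$
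Rescale $\varepsilon$. ∎

### 6.2 Correlations come from overlaps

**Lemma 6.4.** *If $|R|,|R'|\le r$ and $T=R\cap R'$, then $\|P_{R'}P_R-P_T\|_{\mathrm{op}}\le3r/d$.*

*Proof.* The operator equals $P_{R'}P_R(1-P_T)$, so we may assume $1\le r<d/3$. Let $\mathcal L=\sum_\tau(1-\tau)$, summed over the 3-cycles in $T^c$. This operator is positive semidefinite and commutes with $P_R$ and $P_{R'}$. Its kernel is the range of $P_T$.

It therefore suffices to consider vectors $u=P_Ru$ and $w=P_{R'}w$ in an eigenspace with eigenvalue $\Lambda>0$. We have
$$2\Lambda\langle u,w\rangle=\sum_\tau\langle u-\tau u,\,w-\tau w\rangle,$$
and only cycles meeting both $R$ and $R'$ contribute.

The value $\|u-\tau u\|$ is unchanged when $\tau$ is conjugated by an element of $\Gamma_R$. If $\tau$ meets $R$, a random such conjugate meets $R'$ with probability at most $2r/(d-r)\le3r/d$. So the contributing cycles carry at most a fraction $3r/d$ of $\sum_\tau\|u-\tau u\|^2=2\Lambda\|u\|^2$. The same holds for $w$. Cauchy–Schwarz gives $|\langle u,w\rangle|\le(3r/d)\|u\|\|w\|$. ∎

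**Lemma 6.5.** *Let $\|f\|,\|h\|\le1$ and $|R|,|R'|\le\eta d/3$. Suppose that $\|f-P_Rf\|_{(t)}\le\eta$ and $\|h-P_{R'}h\|_{(t)}\le\eta$. Then for all but a fraction $2^{1-t}$ of the permutations $\pi$,*
$$\big|\langle h,\pi f\rangle-\langle P_{R'\cap\pi R}\,h,\pi f\rangle\big|\le5\eta.$$

*Proof.* Since $\pi P_R=P_{\pi R}\pi$,
$$\langle h,\pi f\rangle=\langle h,\pi(f-P_Rf)\rangle+\langle\pi^{-1}(h-P_{R'}h),P_Rf\rangle+\langle h,P_{R'}P_{\pi R}\,\pi f\rangle.$$
By Markov's inequality, each of the first two terms exceeds $2\eta$ in absolute value with probability at most $2^{-t}$. Apply Lemma 6.4 to the third. ∎

### 6.3 Proof of Lemma 3.2

We return to $L^2(\nu)$. Let $p'$ be any conditional expectation of $p$ under $\nu$, and let $w=p'+\delta$ with $0\le\delta\le1$. Then $\mathbb E_\mu w\le B^2+1$ and $\mathbb E_\mu[1/w]\le1$, so $\xi=\log w(Z)$ satisfies $\mathbb E_\mu2^{|\xi|}\le B^2+2$. Taylor expansion and Jensen's inequality give, for $|\theta|\le1/2$,
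$$\mathbb E_\mu2^{\theta(\xi-\mathbb E\xi)}\le2^{C_B\theta^2},\qquad\mathbb E_\mu\xi\le\mathbb E_\mu\log p'+\log(1+\delta).\tag{4}$$

The table in the definition of $K_S(m)$ has density
$$L=\mathbb E_{\pi\in\Gamma_S}\prod_{i\le m}(\pi p)(Z_i).$$
This density is $\Gamma_S$-invariant, so $K_S(m)=\mathbb E\log L$ with $Z_1,\dots,Z_m$ drawn from $\mu$. We will split $L$ according to the overlap of $\pi$ with an approximate support of $p$.

*The support.* Fix $\delta\in(0,1)$ and put $\eta=\delta^2/(10B^2)$. Let $k=\lfloor C_0m/\log d\rfloor$ and $t=C_1m$, where first $C_0$ and then $C_1$ are chosen as large constants. Theorem 6.1, applied to $f=p/B$, gives $R\supseteq S$ with $|R|=O(m)$ and $\|f-P_Rf\|_{(t)}\le\eta$. Let
$$\mathcal T=\{T:S\subseteq T\subseteq R,\ |T\setminus S|\le k\},\qquad T(\pi)=R\cap\pi R.$$
Since $\log m=o(\log d)$, we have $|\mathcal T|\le(|R|+1)^k=2^{o(m)}$.

For $T\in\mathcal T$ put $w_T=p_T+\delta$, $\psi=\delta/w_T$ and $h_T=\psi f$. The function $\psi$ is $\Gamma_T$-invariant and $|\psi|\le1$. For any $u$ and any $\|h\|\le1$,
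$$\mathbb E_\pi|\langle h,\pi(\psi u)\rangle|^t=\mathbb E_\pi\mathbb E_{\sigma\in\Gamma_T}|\langle\psi\cdot\pi^{-1}h,\sigma u\rangle|^t\le2d^{|T|}\,\|u\|_{(t)}^t,$$
where $\pi$ is uniform in $\mathrm{Sym}(d)$. For large $C_1$ we have $2d^{|T|}\le2^t$. Hence $h_T-P_Rh_T=\psi(f-P_Rf)$ has $(t)$-norm at most $2\eta$, and Lemma 6.5 applies to $f$ and $h_T$ with parameter $2\eta$.

*Typical permutations.* Call $\pi\in\Gamma_S$ *typical* if $T(\pi)\in\mathcal T$ and the conclusion of Lemma 6.5 holds for every $h_T$. Suppose $\pi$ is typical and $T=T(\pi)$. Multiplying that conclusion by $B^2/\delta$ gives
$$\mathbb E_\mu\frac{\pi p}{w_T}=\Big\langle\frac p{w_T},\pi p\Big\rangle\le\Big\langle\frac{p_T}{w_T},\pi p\Big\rangle+\delta\le1+\delta.\tag{5}$$

For $A\subseteq R\setminus S$ and uniform $\pi\in\Gamma_S$,
$$\Pr[A\subseteq\pi R]\le2\Big(\frac{|R|}{d-|S|}\Big)^{|A|}\le2d^{-(1-o(1))|A|}.\tag{6}$$
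A union bound over the sets $A$ of size $k+1$ shows that $T(\pi)\notin\mathcal T$ with probability at most $2^{1-C_0m/2}$. The conclusion of Lemma 6.5 fails for some $T$ with probability at most $2d^{|S|}\,|\mathcal T|\,2^{1-t}$. For large $C_0$ and $C_1$, the probability that $\pi$ is atypical is therefore at most $B^{-2m}$.

*Splitting the density.* Write
$$L=L_0+\sum_{T\in\mathcal T}L_TW_T,\qquad L_T=\prod_{i\le m}w_T(Z_i).$$
Here $L_0$ is the contribution of the atypical permutations, and $L_TW_T$ is that of the typical ones with $T(\pi)=T$. Since $\mathbb E_\mu[\pi p]\le B^2$, we have $\mathbb EL_0\le1$. By (5) and (6),
$$\mathbb EW_T\le(1+\delta)^m\,d^{-|T\setminus S|}\,2^{o(m)}.$$

Let $\Xi=\max\big(0,\max_T(\log L_T-\mathbb E\log L_T)\big)$. By (4),
$$\mathbb E\,\Xi\le\frac{\log(|\mathcal T|+1)+C_Bm\theta^2}{\theta}$$
for every $\theta\in(0,1/2]$, so $\mathbb E\,\Xi=o(m)$. Also by (4), $L_T\le2^\Xi(1+\delta)^m2^{mJ(T)}$. Factoring out $2^\Xi$ and applying Jensen's inequality,
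$$\mathbb E\log L\le\mathbb E\,\Xi+\log\Big(1+(1+\delta)^{2m}2^{o(m)}\sum_{T\in\mathcal T}2^{mJ(T)}d^{-|T\setminus S|}\Big).$$
Each summand is at most $2^{\Phi(m)}d^{|S|}$, and this quantity is at least $1$. Hence
$$K_S(m)\le\Phi(m)+|S|\log d+2m\log(1+\delta)+o(m).$$
As $\delta$ was arbitrary, the lemma follows. ∎

### 6.4 Proof of Theorem 3.3

Put $e_k=\min_{|S|\le k}\mathrm{err}(S)$, $t=(J+1)n$ and $\eta=\varepsilon/(5B)$. Say that a classifier $\varphi$ *wins* on $\pi$ if $\langle h_\varphi,\pi p\rangle<e_k-\varepsilon$. We first show that a fixed classifier rarely wins.

Theorem 6.1 gives sets $R$ for $p/B$ and $R'$ for $h_\varphi$, with accuracy $\eta$ and size at most $Cn$, where $C=C(B,\varepsilon)$. For small $c$, Lemma 6.5 applies. Let $T=R'\cap\pi R$. Outside a fraction $2^{1-t}$ of the permutations,
$$\langle h_\varphi,\pi p\rangle\ge\langle\pi^{-1}h_\varphi,\,p_{\pi^{-1}T}\rangle-\varepsilon\ge\mathrm{err}(\pi^{-1}T)-\varepsilon,$$
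by (1). For these permutations, winning requires $|T|>k$.

Let $a=\log(d/n)$. Since $k+1>(J+\varepsilon)n/a$,
$$\Pr[|T|>k]\le\Big(\frac{eC^2n^2}{(k+1)d}\Big)^{k+1}\le\Big(\frac{eC^2a}{\varepsilon}\,2^{-a}\Big)^{k+1}\le2^{-(J+2\varepsilon/3)n}$$
when $c$ is small. Thus each classifier wins on at most a fraction $2^{1-t}+2^{-(J+2\varepsilon/3)n}$ of the permutations.

Now train a symmetric learner on $n$ rows from $\pi\mu$. The probability that its output wins on $\pi$ is the same for all $\pi$, so we may average over $\pi$. By (4) and Markov's inequality, the density of the table with respect to $\nu^n$ exceeds $2^{(J+\varepsilon/3)n}$ with probability at most $2^{-cn}$. On the remaining tables we change measure to $\nu^n$, under which the output is independent of $\pi$. The probability of winning is at most
$$2^{-cn}+2^{(J+\varepsilon/3)n}\big(2^{1-t}+2^{-(J+2\varepsilon/3)n}\big)\le4\cdot2^{-cn}.\qquad∎$$

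### 6.5 Proof of Theorem 4.1

**(a)** Let $k=\lfloor n/\log d\rfloor$. Either $k=0$, or $n\ge\log d$ and $2^k\le(\log d)^{1-\gamma}\le n^{1-\gamma}$. In both cases $2^k\log n=o(n)$.

Let $\hat J(T)$ be one minus the empirical conditional entropy of $Y$ given $X_T$, and put $m=(1-\gamma)N$. One of the sets $T_\ell$, say $\hat T$, maximizes $m\hat J(T)-|T|\log d$ over all $|T|\le k$. We show that $\hat T$ is $m$-optimal and that its empirical ideal classifier does not overfit.

Fix $\delta\in(0,1)$. Implied constants may depend on $\gamma$ but not on $\delta$. Recall that $p^0_T=2\Pr[y\mid x_T]$. There is a set $R$ with $|R|\le2k/\delta^4=o(n)$ such that
$$\|p^0_T-p^0_{T\cap R}\|\le\delta^2\quad\text{whenever }|T|\le k.$$
Indeed, by the Fourier expansion in $x$, adding a violating set $T$ to $R$ raises $\|p^0_R\|^2$ by more than $\delta^4$, while $\|p\|^2\le2$.

We have $N\hat J(T)=\max_w\sum_{i\le N}\log w(Z_i)$, where $w/2$ ranges over the conditional distributions of $y$ given $x_T$. The maximum is attained by empirical frequencies. So it may be taken over a fixed family of at most $(N+1)^{2^{k+1}}=2^{o(n)}$ functions. Each of them satisfies $0\le w\le2$ and $\mathbb E_\nu w=1$, and hence
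$$\mathbb E_\mu\frac w{p^0_{T\cap R}+\delta}=\Big\langle p^0_T,\frac w{p^0_{T\cap R}+\delta}\Big\rangle\le1+2\delta.$$

By Markov's inequality, the product of this ratio over the training rows exceeds $(1+2\delta)^Nd^{|T\setminus R|}2^{\delta n}$ with probability at most $d^{-|T\setminus R|}2^{-\delta n}$. There are at most $2^{|R|}d^j$ sets with $|T\setminus R|=j$. So with probability $1-o(1)$ this happens for no pair $(T,w)$.

Apply (4) to the $2^{|R|}$ functions $p^0_{T'}+\delta$ with $T'\subseteq R$, and use Lemma 2.1. With probability $1-o(1)$, every $T$ with $|T|\le k$ then satisfies
$$N\hat J(T)\le NJ(T\cap R)+|T\setminus R|\log d+O(\delta n).$$
Multiplying by $1-\gamma$ and subtracting $|T|\log d$ gives
$$m\hat J(T)-|T|\log d\le\mathrm{sc}_m(T\cap R)-\gamma|T\setminus R|\log d+O(\delta n).\tag{7}$$

Let $S$ maximize $\mathrm{sc}_m$. Since $J(S)\le1$, we have $|S|\le k$. Taking $w=p_S^0$ and using (4) shows that $\hat J(S)\ge J(S)-\delta$ with probability $1-o(1)$. So for $T=\hat T$ the left side of (7) is at least $\Phi(m)-\delta n$. Using $\mathrm{sc}_m\le\Phi(m)$ and the monotonicity of $J$, we conclude that
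$$|\hat T\setminus R|\log d=O(\delta n),\qquad\mathrm{sc}_m(\hat T)\ge\Phi(m)-O(\delta n).$$

The first bound puts $\hat T$ in a fixed family of $2^{O(\delta n)}$ sets. Each set carries at most $2^{2^k}=2^{o(n)}$ Boolean functions. By Hoeffding's inequality, with probability $1-o(1)$ the training errors of all these functions are within $O(\sqrt\delta)$ of their true errors. By Lemma 2.1, the empirical ideal classifier on $\hat T$ then has true error at most $\mathrm{err}(\hat T)+O(\sqrt\delta)$.

Let $\delta\to0$ sufficiently slowly. With probability $1-o(1)$, the set $\hat T$ belongs to a fixed family of sets with score $\Phi(m)-o(m)$. Apply the lower bound of Theorem 3.1 to the member of this family with the largest error. Since $m=(1-\gamma)^2n+O(1)$ and $1<(1-\gamma)^2/(1-3\gamma)<2$, we obtain
$$\mathrm{err}(\hat T)\le\mathrm{opt}_{\lfloor(1-3\gamma)n\rfloor}(\mu)+o(1).$$
Finally, step 4 chooses among $k+1=O(\log n)$ formulas using $\Omega(n)$ fresh rows. By Hoeffding's inequality this adds $o(1)$ to the expected error.

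**(b)** Let $k=\lfloor(1+\gamma/2)\log\log d\rfloor$, so that $Cn=o(2^k)$. Let the target be a uniformly random Boolean function of the first $k$ attributes. With probability $1-o(1)$, the first $k$ values of a new row do not occur in the table. Thus every learner has error $1/2-o(1)$ on average over the target.

By Hoeffding's inequality and a union bound, with probability $1-o(1)$ all Fourier coefficients of the $\pm1$-valued target have square at most $4k2^{-k}$. Fix a target with this property on which the given learner has expected error at least $1/2-o(1)$.

Let $m=(1+3\gamma/4)\log d\log\log d$, and let $S$ maximize $\mathrm{sc}_m$. Comparison with $[k]$ gives
$$\mathrm{sc}_m(S)\ge m-k\log d=\Omega(m).$$
If $|S|\le k-\sqrt k$, the conditional mean of the $\pm1$-valued target given $X_S$ has second moment at most $4k2^{-\sqrt k}=o(1)$. Lemma 2.1 then gives $J(S)=o(1)$, a contradiction.

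So $|S|>k-\sqrt k$, and $mJ(S)\ge m-\sqrt k\log d=m-o(m)$. As $|S|\le m/\log d$, Lemma 2.1 gives $H(Y\mid X_S)=o(1)$ and hence $\mathrm{err}(S)=o(1)$. The upper bound of Theorem 3.1 now yields $\mathrm{opt}_n(\mu)=o(1)$. ∎
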